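# The Limits of Decoding for Fixed Stochastic Transducers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 2-way stochastic transducer assigns a probability to each pair of strings, and *decoding* asks for the most probable partner of a given string. Decoding is known to be hard for machines built for that purpose. We show that it is hard, even to approximate very weakly, for ordinary edit models whose probabilities are fixed in advance.

Our theorem applies to any fixed finite-state transducer with rational probabilities that is suitably connected, lets its two strings slip against each other, and has an input letter whose long runs strictly favor one output letter. On inputs of length $L$ there are then two possibilities. Either a constant string comes within a factor $O(L)$ of the optimum, or, unless P = NP, no polynomial time algorithm comes within $2^{L^{1-\delta}}$ for any $\delta>0$. Under the exponential time hypothesis the latter bound rises to $2^{L/\mathrm{polylog}\,L}$. The best-path method already achieves $2^{O(L)}$.

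The theorem classifies every one-state edit table that has positive deletion probabilities and some letter with a unique favorite output. It also covers affine-gap pair hidden Markov models with positive parameters and uniform insertions that favor copying.

**Keywords:** *Stochastic Transducer, Finite Growth Model, String Edit Distance, Pair Hidden Markov Model, Most Probable String, Viterbi Decode, Hardness of Approximation.*

## 1 Introduction

Ristad and Yianilos [13] reduce stochastic transducers to finite growth models and obtain algorithms for evaluation, learning, and decoding. They define decoding as fixing one string and finding the most likely second string. Their theorem 4 gives it the same polynomial cost as evaluation, by following the most likely path. A string may however be written along many paths, so the best path need not write the best string. This paper asks how much better any efficient method can do, in particular for their central example, the one-state transducer of stochastic edit distance [13, 14]. We prove:

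1. a dichotomy for fixed transducers satisfying the three conditions of definition 2: either a constant output is within a linear factor of optimal, or the factor $2^{L^{1-\delta}}$ cannot be achieved in polynomial time unless P = NP;

2. an explicit test that decides between these cases for edit tables with positive deletion probabilities in which some letter has a unique favorite output; and

3. hardness for every affine-gap pair hidden Markov model (HMM) with positive parameters and uniform insertions that favors copying.

For example, take a binary edit table that treats its two letters alike and makes copying more probable than substitution. Without insertions and deletions one decodes it by copying the input. Any positive deletion probability, however small, puts it in the hard case.

Finding a most probable string is NP-hard when the machine is part of the problem instance [2, 10], although it can be done in time polynomial in the inverse of the optimal probability [4]. The closest earlier results concern fixed machines. Brejová, Brown and Vinař [1] construct an HMM whose most probable labeling is NP-hard to find. Nánási, Vinař and Brejová [12] do the same for most probable footprints with eight states. Kimelfeld and Ré [9] obtain bounds of the form $2^{L^{1-\delta}}$ for a fixed transducer applied to a Markov chain that is supplied with the instance. In each case someone designs states and transitions to carry out the reduction. Here the machine is given, it may have one state and no zero probabilities, and only the input string can be chosen.

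Our construction rests on a balance between two effects. The output length of a run of $\ell$ zeros fluctuates by about $\sqrt\ell$. Place short words, called *teeth*, between long runs. A decoder may write something suited to a tooth and gain a factor $\Gamma$, but it loses a factor of order $\sqrt\ell$ because the alignment must now arrive at the right place. We choose run lengths at which these effects almost cancel. It can then pay to omit some teeth, so that the remaining pattern fits the input in several translated positions. Choosing the best pattern encodes the clique problem. Rewarding an output for having many explanations is also the idea of [10, 12], and the balance between gain and fluctuation is familiar from polymer pinning [6].

Section 2 states the theorem and section 3 treats the pattern problem. Sections 4 and 5 show that the transducer solves that problem, with bounds that cover every possible output string. Section 6 completes the proof and section 7 applies it. These are worst-case results, and they say nothing about typical inputs.

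## 2 Stochastic Transducers and Decoding

**Definition 1** *A transducer has finite sets of states, input letters and output letters. An operation $(a,b)$ reads $a$ and writes $b$. Each of these is a letter or the empty string $\epsilon$, and they are not both empty. Every operation has a nonnegative rational state transition matrix $\chi_{a,b}$, and the sum of all these matrices has row sums at most one.*

*The matrix $\mathbf P(s,t)$ is the sum, over all operation sequences that read $s$ and write $t$, of the product of their matrices. Given nonzero, nonnegative rational start and stop vectors $\alpha,\beta$, put $P(s,t)=\alpha\mathbf P(s,t)\beta$. An algorithm decodes within a factor $F(L)$ if, given $s$ of length $L$, it returns $t$ with $P(s,t)\ge\max_{t'}P(s,t')/F(L)$.*

The convention of [13] has one start state and $\beta=\mathbf 1$, the vector of ones. We write $\|\cdot\|$ for the maximum absolute row sum of a matrix and put
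$$M(s)=\max_t\|\mathbf P(s,t)\|.$$
Inequalities between matrices are entrywise. The symbols $c,C$ denote positive constants that may change from line to line.

Distinguish one input letter and one output letter, and call both of them $0$. Let $\#t$ be the number of nonzero letters of $t$, and define
$$Z(s)=\sum_{m\ge0}\mathbf P(s,0^m).$$
With $I=\chi_{\epsilon,0}$ we have
$$Z(s)=Y(s)(1-I)^{-1},\qquad Y(s)=\prod_i(1-I)^{-1}(\chi_{s_i,\epsilon}+\chi_{s_i,0}).$$
Let $\rho$ be the spectral radius of $Y(0)$. It is the growth rate of $Z(0^\ell)$.

**Definition 2** *We consider the following conditions.*

- **(C)** *Connection. There is a $J$ such that $Z(s)$ is a positive matrix for every $s$ of length $J$.*
- **(A)** *Asynchrony. The pairs (letters read, letters written), taken over all positive-probability closed walks that read and write only zeros, generate the group $\mathbb Z^2$.*
- **(F)** *Strict favorite. There are $C$ and $\theta<1$ such that $\|\mathbf P(0^\ell,t)\|\le C\rho^\ell\theta^{\#t}$ for all $\ell,t$.*

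**Theorem 1** *Fix a transducer satisfying (C), (A) and (F), and consider*
$$\sup_{s,t}\ \|\mathbf P(s,t)\|\,/\,\|Z(s)\|. \tag{1}$$

1. *If (1) is finite, then on all sufficiently long inputs a string $0^m$ is within a factor $O(L)$ of optimal, and one can be found in polynomial time. This part uses only (C).*
2. *If (1) is infinite, then no polynomial time algorithm decodes within $2^{L^{1-\delta}}$ for any $\delta>0$, unless P = NP. Moreover there is a constant $d$ such that none decodes within $2^{L/(\log_2L)^d}$, unless 3-SAT can be solved in time subexponential in the number of variables.*

The exponential time hypothesis [7] excludes the last possibility. We begin with two size estimates.

**Lemma 1** *Under (C) there is a $\theta<1$ such that, for all $s$,*
$$\sum_t\|\mathbf P(s,t)\|\,\theta^{-|t|}\le C^{|s|+1},\qquad \max_m\|\mathbf P(s,0^m)\|\ge c^{|s|+1}.$$

**proof:** Every state leads to an operation that reads a letter, so $I_*=\sum_b\chi_{\epsilon,b}$ has spectral radius less than one. For $\theta$ near one, $\sum_t\mathbf P(s,t)\theta^{-|t|}$ is therefore a product of $|s|+1$ factors $(1-I_*/\theta)^{-1}$ and $|s|$ other bounded factors. For the second estimate, (C) supplies for each state and letter a fixed path that reads the letter and writes only zeros. Concatenate these paths. $\Box$

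We take one $\theta$ large enough for both lemma 1 and (F). The same concatenation, ended by (C) in a stopping state, shows that the best path decodes long inputs within $2^{O(L)}$.

**proof of theorem 1, part 1:** Let $Z^\circ(s)$ be the part of $Z(s)$ whose first and last operations read a letter. If $s=s_1s_2s_3$ with $|s_1|=|s_3|=J$ and $s_2$ nonempty, then $Z(s)=Z(s_1)Z^\circ(s_2)Z(s_3)$. By (C), all entries of $Z(s)$ are within a constant factor of one another. Hence
$$\max_tP(s,t)\le C\sum_mP(s,0^m).$$
By lemma 1 the terms with $m\le CL$ carry at least half of this sum. Evaluate them and take the largest. $\Box$

## 3 Patterns and Their Translates

Let $X$ be a finite set of integers and let $\gamma>0$. A *pattern* $T$ is a nonempty finite set of integers. Let $\mathrm{occ}(T)$ be the number of $\sigma$ with $T+\sigma\subseteq X$, and define
$$\mathrm{wt}(T)=\prod_g\frac{2e^\gamma}{\sqrt g},\qquad V=\max_T\ \mathrm{occ}(T)\,\mathrm{wt}(T).$$
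The product runs over the gaps $g$ between consecutive members of $T$.

**Lemma 2** *Given a graph on $\nu$ vertices and $3\le k\le\nu$, one can construct in polynomial time a rational $\gamma\in(0,1)$, an integer $n\ge\nu$ of polynomial magnitude, and a set $\{0,n\}\subseteq X\subseteq[0,n]$ with $|X|\le n$, such that for some number $V_0$:*

1. *$\gamma$, $n$, $|X|$ and $V_0$ depend only on $\nu$ and $k$;*
2. *$V\ge e^{\sqrt n}$;*
3. *$V\ge V_0e^{1/\sqrt n}$ if the graph has a $k$-clique, and $V\le V_0$ otherwise.*

**proof:** We first express cliques by differences, as is done for circulant graphs in [3]. Label vertex $i$ with
$$x_i=i+4\nu^3i^2+16\nu^6i^3.$$
A sum of three labels determines the first three power sums of their indices, and so determines the indices as a multiset. Let $E$ be the set of numbers $|x_i-x_j|$ over edges $ij$. For a finite set $S$ of integers, let $\mathrm{ed}(S)$ count its unordered pairs whose difference is in $E$. Then $\mathrm{ed}(S)\le\nu^2|S|$.

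The labels of a $k$-clique form a $k$-set with $\mathrm{ed}(S)=\binom k2$. Conversely, translate such a set so that it contains zero. Every other member is $x_a-x_b$ for an edge $ab$. Two members, given by $(a,b)$ and $(a',b')$, differ by $x_i-x_j$ for an edge $ij$. So $\{a,b',j\}=\{a',b,i\}$ as multisets. If $a\ne a'$ and $b\ne b'$, the left side has at least two entries outside $\{a',b\}$ and the right side at most one. Thus $a=a'$ or $b=b'$, and the two remaining vertices form the edge $ij$. Ordered pairs that pairwise agree in a coordinate all agree in the same coordinate. The common vertex and the $k-1$ others therefore form a clique.

Now put
$$\eta=\frac1{4k(k+1)^2\nu^2},\qquad p=6x_\nu,\qquad \gamma=\frac\eta p,\qquad R=2\gamma^{-3},\qquad n=17R+1.$$
Form a set $H$ from $p$ translates of $\{0,j\}$ for each $j\in E$, together with enough singletons to make $|H|=1/(k\gamma)$. Start the $i$th of these pieces at $3i\gamma^{-2}$, for $i\ge1$. Define
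$$X=\{17i,\ 17i+1:0\le i\le R\}\ \cup\ \{17i+9:0\le i<R,\ i\notin H\}.$$

Give the residues $0,1,9$ modulo 17 the potentials $\psi=1,2,\sqrt2$. For $x<x'$ in $X$,
$$2/\sqrt{x'-x}\ \le\ \psi(x')/\psi(x).$$
Indeed, equality holds for gaps 1, 8 and 16, the right side is $\sqrt2$ for gap 9, and it is always at least $1/2$. So every pattern that occurs satisfies
$$\mathrm{wt}(T)\le2e^{\gamma(|T|-1)}. \tag{2}$$
Equality holds if an occurrence starts in residue 0, ends in residue 1, and has only gaps 1, 8 and 16. Taking $T=X$ gives $V\ge e^{2\gamma R}\ge e^{\sqrt n}$.

A pattern that occurs at the set of shifts $S$ is contained in $T_S=\bigcap_{\sigma\in S}(X-\sigma)$. By (2),
$$V\le2e^{\gamma(|X|-1)}\max_Se^{F(S)},\qquad F(S)=\ln|S|-\gamma(|X|-|T_S|),$$
where $S$ and $T_S$ are nonempty.

If $S$ meets two residue classes, then $T_S$ meets at most two. Then $F(S)\le\ln n-\gamma(R-|H|)<0$. Otherwise we may take $S=17S'$, with $\min S'=0$ and $\max S'=\Delta$. At least $3\Delta-|H|$ points of $X$ are lost in passing to $T_S$. If $\Delta>\gamma^{-2}$, this gives $F(S)\le\ln(\Delta+1)+1-3\sqrt\Delta<0$.

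Suppose then that $\Delta\le\gamma^{-2}$, and put $q=|S|$. The pieces of $H$ contribute disjoint parts of the difference set $H-S'$, all within $[0,R-1-\Delta]$. Hence $|H-S'|=q|H|-p\,\mathrm{ed}(S')$, and
$$F(S)=f(q)+\eta\,\mathrm{ed}(S')-3\gamma\Delta,\qquad f(q)=\ln q-\frac{q-1}k.$$
For $q\ne k$ we have $|q-k|\ge\max(q,k)/(k+1)$, so
$$f(k)-f(q)\ge\left(\sqrt{q/k}-1\right)^2\ge\frac{(q-k)^2}{2k(q+k)}\ge\frac q{4k(k+1)^2}\ge\eta\,\mathrm{ed}(S').$$
Thus without a $k$-clique every $S$ satisfies
$$F(S)\le F_0:=f(k)+\eta\left(\tbinom k2-1\right),$$
and $F_0$ is positive. A clique gives a set with $\Delta\le x_\nu$ and $F(S)\ge F_0+\eta/2$, and its $T_S$ attains equality in (2). Since $\eta/2\ge1/\sqrt n$, we may take $V_0=2e^{\gamma(|X|-1)+F_0}$. $\Box$

## 4 Long Runs

From here through section 6 assume (C), (A) and (F), and take $n$ sufficiently large. A quantity is *negligible* if it is $e^{-\Omega(n^3)}$.

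### 4.1 Normalization

Divide the matrices of all operations that read 0 by $\rho$. Put $D=\chi_{0,\epsilon}$ and $K=D+\chi_{0,0}+I$. The matrix $Y(0)$ now fixes a nonzero nonnegative vector, and $K$ fixes the same vector. This vector is positive because (C) makes $K$ irreducible. Conjugating all matrices by the corresponding diagonal matrix makes $K$ stochastic.

These changes multiply $M(s)$ by $1/\rho$ for each zero of $s$, and by a factor bounded above and below. They preserve lemma 1 and the finiteness of (1), and (F) now holds with $\rho=1$.

Since $D\le K$ and $D\ne K$, the spectral radius of $D$ is less than one. For an output letter $b$ and an output string $x$ define
$$A_b(z)=(1-zD)^{-1}(z\chi_{0,b}+\chi_{\epsilon,b}),\qquad A_x(z)=\prod_iA_{x_i}(z).$$
These power series have nonnegative coefficients and converge at some $\tau>1$. Moreover
$$\sum_\ell z^\ell\,\mathbf P(0^\ell,x)=A_x(z)(1-zD)^{-1}. \tag{3}$$
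We abbreviate $A_x(1)$ to $A_x$. The matrix $A_0$ is stochastic. It describes the chain $K$ observed just after each letter is written.

We use the spectral method for Markov chains [11]. Suppose $A_0(e^{i\omega})y=e^{i\omega'}y$ with $y\ne0$ and $\omega,\omega'$ real. Then
$$y=\left(e^{i\omega}D+e^{i(\omega-\omega')}\chi_{0,0}+e^{-i\omega'}I\right)y.$$
Since $K$ is irreducible and stochastic, the entries of $y$ have equal moduli and the phases around every closed walk multiply to one. By (A), $\omega\equiv\omega'\equiv0$ modulo $2\pi$, and then $y$ is constant. So 1 is a simple eigenvalue of $A_0$ and is its only eigenvalue of modulus one. Also $A_0(e^{i\omega})$ has spectral radius less than one for $0<|\omega|\le\pi$.

Let $\mathbf p$ be the stationary row vector of $A_0$. Perturbation of a simple eigenvalue gives, for small complex $\omega$,
$$A_0(e^{i\omega})^m=\lambda(\omega)^m\Pi(\omega)+O(e^{-cm}),\qquad \ln\lambda(\omega)=i\mu\omega-\tfrac12v\omega^2+O(|\omega|^3). \tag{4}$$
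Here $\Pi$ is analytic, $\Pi(0)=\mathbf 1\mathbf p$, and $\mu>0$ is the mean number of letters read per letter written.

The asymptotic variance $v$ is the stationary mean of $(\xi-\mu+y_{q'}-y_q)^2$, where a step from $q$ to $q'$ reads $\xi$ letters and $y$ solves the chain's Poisson equation. If $v$ were zero, every closed walk would read $\mu$ times as many letters as it writes, contrary to (A). So $v>0$, and by compactness
$$\|A_0(e^{i\omega})^m\|\le Ce^{-cm\omega^2}\qquad(-\pi\le\omega\le\pi). \tag{5}$$

Define a row vector, a column vector and a scalar by
$$\mathrm{in}(x)=\mu^{-1}\mathbf pA_x(1-D)^{-1},\qquad \mathrm{out}(x)=A_x\mathbf 1,\qquad \phi(x)=\mathbf pA_x\mathbf 1.$$
Leading zeros do not affect $\mathrm{in}(x)$, and trailing zeros do not affect $\mathrm{out}(x)$.

The vector $\mathrm{in}(\epsilon)$ is invariant for $K$ and hence positive. Consequently an entry of $\mathbf p$ vanishes only if the corresponding column of $\chi_{0,0}+I$ does, in which case that column of $\Pi(\omega)$ vanishes too. So each entry of $\Pi(\omega)$ equals that of $\mathbf 1\mathbf p$ times $1+O(|\omega|)$.

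**Lemma 3** *$\|A_x\|\le C(|x|+1)\theta^{\#x}$ and $\phi(x)\le\theta^{\#x}$.*

**proof:** By (3), $A_x\le\sum_\ell\mathbf P(0^\ell,x)$. Each term has norm at most $C\theta^{\#x}$ by (F), and at most $C^{|x|+1}\tau^{-\ell}$ by (3). This gives the first estimate. Apply it to high powers of the word $x0^m$ to see that $A_xA_0^m$ has spectral radius at most $\theta^{\#x}$. As $m\to\infty$ this matrix tends to $A_x\mathbf 1\mathbf p$, whose spectral radius is $\phi(x)$. $\Box$

### 4.2 A Local Limit Estimate

All runs below have length $\ell$ between $n^{200}$ and a fixed power of $n$. Let $f_\ell$ be the normal density with mean $\ell/\mu$ and variance $v\ell/\mu^3$. Its maximum is $\kappa/\sqrt\ell$ for a constant $\kappa$.

Call an integer $m$ *typical* for $\ell$ if $|m-\ell/\mu|\le n^2\sqrt\ell$. For typical $m$ put
$$f^\pm_\ell(m)=\max\left(0,\ f_\ell(m)\pm\ell^{-0.7}\right),$$
and put $f^\pm_\ell(m)=0$ otherwise.

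**Lemma 4** *Let $\#x\le n^3$. If $|x|$ is not typical for $\ell$, then $\mathbf P(0^\ell,x)$ is negligible. If it is typical, suppose that*
$$x=x'\,0^{m_0}u_10^{m_1}\cdots u_p0^{m_p}\,x'',$$
*where $p\le n^3$, each $m_i\ge n^4$, and $|x'u_1\cdots u_px''|\le n^8$. Then, up to negligible errors, $\mathbf P(0^\ell,x)$ lies between the two matrices*
$$f^\pm_\ell(|x|)\ \Big(\prod_i\phi(u_i)\Big)\ \mathrm{out}(x')\,\mathrm{in}(x'').$$

**proof:** For small real $\xi$, (3) and (4) give
$$\|\mathbf P(0^\ell,x)\|\le C^{n^3}\exp\left(\xi(\mu|x|-\ell)+C|x|\xi^2\right).$$
In the atypical case take $|\xi|=cn^2/\sqrt\ell$, with sign opposite to that of $\mu|x|-\ell$. The bound becomes $e^{-\Omega(n^4)}$.

In the typical case, extract the coefficient of $z^\ell$ in (3) by integrating over $z=e^{i\omega}$. On this circle $\|A_0(z)\|\le1$, so the factors of any selection of letters of $x$ have combined norm at most $C^{n^3}$. Some $m_i$ is $\Omega(\ell/n^3)$. By (5), the range $|\omega|>\ell^{-0.45}$ is therefore negligible.

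On the remaining range consider the factors $A_{x'}(z)$, $A_{u_i}(z)$ and $A_{x''}(z)(1-zD)^{-1}$. Each is at most $C^{n^8}$ at $z=\tau$, so its terms of degree above $n^9$ total $e^{-\Omega(n^9)}$. Apart from this error, each entry equals its value at $z=1$ times $1+O(n^9|\omega|)$, because the coefficients are nonnegative.

Apply (4) to the stretches of zeros. The additive errors are $e^{-\Omega(n^4)}$ and remain negligible in the product. The relative errors total $O(n^{12}|\omega|)$. Replacing $\sum m_i$ by $|x|$ in the linear term of the exponent, and by $\ell/\mu$ in the quadratic term, shows that each entry of the integrand is, up to negligible error, the corresponding entry of
$$\mu\,\Big(\prod_i\phi(u_i)\Big)\,\mathrm{out}(x')\,\mathrm{in}(x'')$$
multiplied by
$$\exp\left(i(\mu|x|-\ell)\omega-\frac{v\ell\omega^2}{2\mu}\right)\left(1+O(\ell^{-0.3})\right).$$
The integral of this last expression, divided by $2\pi$, is $f_\ell(|x|)/\mu+O(\ell^{-0.8})$. $\Box$

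**Lemma 5** *If $p\le n^2$ and $\ell=\ell_0+\cdots+\ell_p$, then for either sign, uniformly in the integer $m$,*
$$(f^\pm_{\ell_0}*\cdots*f^\pm_{\ell_p})(m)=f_\ell(m)+O(n^{-3}\ell^{-1/2}).$$

**proof:** On the integers, $f^\pm_{\ell_i}-f_{\ell_i}$ has supremum norm $O(\ell_i^{-0.7})$ and sum norm $O(n^2\ell_i^{-0.2})=O(n^{-38})$. Replace the factors one at a time. Use the supremum norm for the longest run, whose length is at least $\ell/(n^2+1)$, and the sum norm for the others. The total error is $O(n^{-35}\ell^{-1/2})$. By Poisson summation, the convolution of the sampled normal densities differs negligibly from $f_\ell$. $\Box$

## 5 Teeth and Combs

We now assume that (1) is infinite.

### 5.1 The Gain of a Tooth

Take a pair $(s_0,t_0)$ for which the ratio in (1) is very large, and put $w=0^Js_00^J$. The spectral radius $\zeta$ of $Y(w)$ is positive and at most $C\|Z(s_0)\|$. By (C) we may pad $t_0$ with zeros to obtain a word $y_0$ and a state $q$ with $\mathbf P(w,y_0)_{qq}\ge c\|\mathbf P(s_0,t_0)\|$. So we can fix $w,y_0,q$ such that
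$$\mathbf P(w,y_0)_{qq}\ge8\zeta. \tag{6}$$

A *tooth* is a copy of $W=w^h$, where $h=\lceil h_0\ln n\rceil$ and $h_0$ is a large constant. Let $\mathbf Q(y)$ be the part of $\mathbf P(W,y)$ whose first and last operations read a letter. Put
$$z_W=\sum_m\mathrm{in}(\epsilon)\,\mathbf Q(0^m)\,\mathbf 1.$$
Since $\mathrm{in}(\epsilon)$ is positive, $z_W=\Theta(\|Z(W)\|)$, and hence $c\zeta^h\le z_W\le C(1.5\zeta)^h$. Dividing the terms of this sum by $z_W$ gives a probability distribution $p_W(m)$. By lemma 1 its mass beyond $n^4$ is negligible.

A *cluster* is an output word of length at most $3n^7$ that begins and ends with nonzero letters. An interval of an output string, possibly empty, is *near* an occurrence of a cluster if it overlaps it or is separated from it by fewer than $n^4$ letters. The *gain* of a cluster $u$ is
$$G(u)=z_W^{-1}\sum\mathrm{in}(x)\,\mathbf Q(y)\,\mathrm{out}(x'). \tag{7}$$
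The sum runs over all factorizations $0^{2n^4}u\,0^{2n^4}=xyx'$ in which $|y|\le n^4$ and $y$ is near $u$. Let $\Gamma$ be the largest gain of any cluster.

**Lemma 6** *For a sufficiently large constant $h_0$:*

1. *$4^h\le\Gamma\le n^{O(1)}$, and a cluster of gain $\Gamma$ has $O(\log n)$ nonzero letters;*
2. *every cluster satisfies $G(u)/\Gamma+\phi(u)\le1+n^{-4}$.*

**proof:** By (6), $\|\mathbf P(W,y_0^h)\|\ge(8\zeta)^h$. Removing the leading and trailing insertions shows that some factor $y$ of $y_0^h$ has $\|\mathbf Q(y)\|\ge c(8\zeta)^h/h^2$. This is much larger than $z_W$, so $y$ has a nonzero letter. Trim its outer zeros to get a cluster $u$. One term of (7) is $\mathrm{in}(\epsilon)\mathbf Q(y)\mathbf 1/z_W$, which is at least $4^h$ for large $h$.

The sum (7) has $O(n^{12})$ terms. Lemmas 1 and 3 therefore give
$$G(u)\le n^{30}C^h\theta^{\#u}.$$
The rest of part 1 follows.

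For part 2, temporarily divide the matrix of each operation that writes a nonzero letter by a constant $C_1$. As $C_1\to\infty$, the analogue of $Y(w)$ summed over all outputs tends to $Y(w)$. Fix $C_1\ge1$ so that its spectral radius is below $2\zeta$. For the unmodified matrices this gives $\|\mathbf Q(y)\|\le C(2\zeta)^hC_1^{\#y}$, and so
$$G(u)\le n^{30}\,2^h\,C_1^{\#u}.$$

If $\theta^{\#u}\le n^{-4}$, part 2 follows from lemma 3 and $G(u)\le\Gamma$. Otherwise $C_1^{\#u}$ is bounded by a power of $n$ that does not depend on $h_0$. For large $h_0$ we then have $G(u)/\Gamma=o(1)$, while $\phi(u)\le\theta<1$. $\Box$

Part 2 says that a cluster cannot profit from being matched to a tooth along some paths and left unmatched along others. It is what allows the transducer to have no zero probabilities.

### 5.2 The Input String

Take $X,\gamma,n$ from lemma 2, and put
$$U=\left\lceil(\kappa\Gamma e^{-\gamma}/2)^2\right\rceil,\qquad N=U^4.$$
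We take $h_0$ large enough that $U\ge n^{200}$. For every $g\ge1$,
$$\frac{\kappa\Gamma}{\sqrt{Ug}}=\frac{2e^\gamma}{\sqrt g}\,(1+O(1/U)). \tag{8}$$
If $g_1,g_2,\ldots$ are the gaps of $X$, define the *comb* $B$ and the input $s$ by
$$B=W0^{Ug_1}W0^{Ug_2}\cdots W,\qquad s=0^N(B\,0^N)^n.$$
The *runs* of $s$ are the displayed blocks of zeros. There are $r=n|X|\le n^2$ teeth, and $|s|$ is polynomial in $n$.

**Proposition 1** *$M(s)/z_W^{\,r}$ is within a factor $n^{O(1)}$ of $(\kappa\Gamma V/\sqrt N)^n$.*

**proof:** Since $V\ge e^{\sqrt n}$, we have $\kappa\Gamma V/\sqrt N\ge1$. Negligible errors may therefore be ignored.

Assign the insertions at each boundary between a run and a tooth to the run. If the run lengths are $\ell_0,\ldots,\ell_r$, then
$$\frac{\mathbf P(s,t)}{z_W^{\,r}}=\sum_{t=x_0y_1x_1\cdots y_rx_r}\mathbf P(0^{\ell_0},x_0)\prod_{i=1}^r\frac{\mathbf Q(y_i)}{z_W}\,\mathbf P(0^{\ell_i},x_i). \tag{9}$$
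We call each factorization of $t$ a *split*.

By lemma 1 we may assume $|t|\le C|s|$, so there are $e^{O(n^2\log n)}$ splits. Each run contributes at most $C\theta^{\#x_i}$ and each tooth at most $n^{O(1)}\theta^{|y_i|}$. Thus (9) is negligible unless $\#t\le n^3$. By the same bounds and lemma 4, we may discard every split in which some $|y_i|$ exceeds $n^4$ or some $|x_i|$ is atypical. The negligible errors of lemma 4 also remain negligible in (9).

*Upper bound.* Divide the nonzero letters of $t$ into clusters by cutting at every stretch of at least $3n^4$ zeros. Their total length is at most $3n^7$. In a given split, a tooth is *pinned* to a cluster if its output interval is near that cluster. The spacing of the clusters allows a tooth to be pinned to at most one of them. Typical runs write far more than $n^8$ letters, so a cluster is pinned to at most one tooth.

Apply lemma 4 to every $x_i$. Take $x'$ to be whatever remains up to the end of the cluster pinned to the preceding tooth, and choose $x''$ symmetrically. These words are empty beside an unpinned tooth. A cluster near an end of $t$ is absorbed into the first $x'$ or the last $x''$. By lemma 3 this costs a factor $n^{O(1)}$, and we omit such clusters from now on. The remaining stretches of zeros have length at least $n^4$, as required.

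Each run is now bounded by a rank-one matrix. So, apart from the end factors, the weight of a split is at most a product of scalars:

1. a term of (7) for each pinned cluster;
2. $\phi(u)$ for each unpinned cluster $u$;
3. $p_W(|y_i|)$ for each unpinned tooth; and
4. $f^+_{\ell_i}(|x_i|)$ for each run.

The pinned teeth cut $s$ into *links*. The length of a link is the total length of its runs. Fix the matching of clusters to teeth and the output intervals of the pinned teeth. By lemma 5, the sum over the cut points inside a link of length $\ell$ is at most $(1+O(n^{-3}))\kappa/\sqrt\ell$. Here we use that convolution with $p_W$ cannot increase a supremum. Now sum over the intervals as well. A matching whose set of pinned clusters is $\mathcal U$ contributes at most
$$n^{O(1)}\ \prod_{u\in\mathcal U}\frac{G(u)}\Gamma\ \prod_{u\notin\mathcal U}\phi(u)\ \cdot\ \left[\Gamma^{|\mathcal U|}\prod_{\text{links}}\frac\kappa{\sqrt\ell}\right]. \tag{10}$$

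Fix $\mathcal U$. Because all runs are typical, a cluster pinned in the $i$th comb has position $iN/\mu+o(N)$ in $t$. So the cluster determines its comb. Two clusters pinned in one comb, to points of $X$ at distance $g$, are at distance $Ug/\mu+o(U)$ in $t$. So they determine $g$. Thus $\mathcal U$ determines which combs are used, and determines a pattern $T_i$ up to translation for each of them. There are at most $\prod_i\mathrm{occ}(T_i)$ matchings.

If $j$ combs are used, then $j+1$ links have length at least $N$, and the others correspond to the gaps of the $T_i$. By (8), the bracket in (10), summed over the matchings, is at most
$$C\left(\frac\kappa{\sqrt N}\right)^{j+1}\prod_i\Gamma\,\mathrm{occ}(T_i)\,\mathrm{wt}(T_i)\ \le\ C\left(\frac{\kappa\Gamma V}{\sqrt N}\right)^n.$$
Finally, the sum over $\mathcal U$ of the two products preceding the bracket is, by lemma 6,
$$\prod_u\left(\frac{G(u)}\Gamma+\phi(u)\right)\le(1+n^{-4})^{n^3}=O(1).$$

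*Lower bound.* Let $T$ attain $V$, with gaps $g'_1,g'_2,\ldots$, and let $u$ have gain $\Gamma$. Put
$$B'=u\,0^{\lfloor Ug'_1/\mu\rfloor}u\,0^{\lfloor Ug'_2/\mu\rfloor}\cdots u,\qquad t=0^{\lfloor N/\mu\rfloor}\left(B'\,0^{\lfloor N/\mu\rfloor}\right)^n.$$
By lemma 6, $\#t\le n^3$.

Choose an occurrence of $T$ in each comb. Pin its teeth to the corresponding copies of $u$, using any of the intervals allowed in (7). Each link of length $\ell$ must then write $\ell/\mu+O(\ell^{0.3})$ letters, since the discrepancy is $O(n^8)$ inside a comb and $O(nU)$ otherwise.

Divide the link's output in any way that gives its runs typical lengths and its teeth at most $n^4$ letters each. The first and last runs absorb all its nonzero letters, so lemma 4 applies to every run with $p=0$. The teeth of the link write at most $n^6$ letters in all. Lemma 5, with the minus sign, shows that these divisions total at least $(1-O(n^{-3}))\kappa/\sqrt\ell$.

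Summing over intervals gives $\Gamma$ for each pinned tooth. Different choices of occurrences give different splits, and the end vectors $\mathbf 1$ and $\mathrm{in}(\epsilon)$ are positive. By (8), each entry of (9) is therefore at least
$$c\,(\kappa/\sqrt N)^{n+1}\,\big(\Gamma\,\mathrm{occ}(T)\,\mathrm{wt}(T)\big)^n.$$
Since $N$ is polynomial in $n$, the proposition follows. $\Box$

## 6 The Complexity of Decoding

**proof of theorem 1, part 2:** Return to the original matrices. The numbers $z_W,\Gamma,U,r$ and the number of zeros in $s$ depend only on $\nu$ and $k$. By lemma 2 and proposition 1 there is an integer $\Lambda$ of polynomial magnitude, also depending only on $\nu$ and $k$, such that
$$\log_2M(s)\ge\Lambda+\sqrt n/2\quad\text{if the graph has a $k$-clique,}$$
$$\log_2M(s)\le\Lambda-\sqrt n/2\quad\text{otherwise.}$$

We enlarge the gap by repetition. Let $s^*=(0^Js)^p0^J$, whose length $L$ is at most $2p|s|$. By (C), the blocks $0^J$ can join copies of a largest entry of $\mathbf P(s,t)$ to each other and to the start and stop vectors. So
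$$\max_tP(s^*,t)\ge c^{p+1}M(s)^p.$$
In the other direction, lemma 1 gives $\sum_m\max_{|y|=m}\|\mathbf P(s,y)\|\le C|s|M(s)$. Summing over the lengths written by the blocks yields
$$\max_tP(s^*,t)\le C^{p+1}(|s|M(s))^p.$$

Hence any $t$ within a factor $2^{2p}$ of optimal satisfies
$$p^{-1}\log_2P(s^*,t)=\log_2M(s)+O(\log n).$$
The rational number $P(s^*,t)$ can be evaluated exactly by dynamic programming. Comparing it with $2^{p\Lambda}$ decides whether the graph has a $k$-clique. An algorithm that decodes within $2^{L^{1-\delta}}$ supplies such a $t$ when $p=|s|^{\lceil1/\delta\rceil}$.

This test needs the integers $U$ and $\Lambda$, which we have not shown how to compute. We remove them as Karp and Lipton remove logarithmic advice [8]. Try all polynomially many candidate pairs. For each pair, go through the edges of the graph, deleting an edge whenever the test accepts the graph without it. Then check directly whether the remaining edges form a $k$-clique. Deleting edges changes neither $\nu$ nor $k$, so the correct pair finds a clique whenever there is one. No pair can produce a false answer. Thus P = NP.

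For the second assertion, reduce a 3-CNF formula with $m$ variables to the clique problem. Choose $d$ so that all the trial strings have $|s|\le m^{d/2}$, and take $p=2^{\lceil|s|^{1/d}\rceil}$. Then $L/(\log_2L)^d\le2p$, so the same procedure works. It runs in time $2^{O(\sqrt m)}$. $\Box$

## 7 Consequences for Existing Models

### 7.1 String Edit Distance

Stochastic edit distance is the case of one state, where $\chi$ is a table of numbers. For letters $a,b$ define
$$\rho(a,b)=\frac{\chi_{a,\epsilon}+\chi_{a,b}}{1-\chi_{\epsilon,b}}.$$
Call $b$ a *favorite* of $a$ if it maximizes $\rho(a,\cdot)$.

**Corollary 1** *Fix a rational edit table whose deletion probabilities are all positive.*

1. *If the input letters have a common favorite, a constant string decodes long inputs within $O(L)$.*
2. *If they do not, and some letter has a unique favorite, then both lower bounds of theorem 1 hold.*

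**proof:** Condition (C) holds for any choice of distinguished letters, and
$$\sum_mP(s,b^m)=\frac{\alpha\beta}{1-\chi_{\epsilon,b}}\prod_i\rho(s_i,b). \tag{11}$$
Let $\rho_a=\max_b\rho(a,b)$. Suppose that positive numbers $\theta_b$ satisfy
$$\frac{\chi_{a,\epsilon}}{\rho_a}+\frac{\chi_{a,b}}{\rho_a\theta_b}+\frac{\chi_{\epsilon,b}}{\theta_b}\le1$$
for all $b$ and all $a$ in a nonempty set containing the letters of $s$. Induction on the last operation gives
$$\mathbf P(s,t)\le\prod_i\rho_{s_i}\prod_j\theta_{t_j}.$$
The choice $\theta_b=1$ is always allowed. If there is a common favorite, (11) then shows that (1) is finite.

For part 2, name the letter and its unique favorite 0. For $a=0$ and $b\ne0$ the displayed inequality is strict at $\theta_b=1$. Taking these $\theta_b$ slightly smaller proves (F). Uniqueness also forces $\chi_{0,0}+\chi_{\epsilon,0}>0$, which together with the deletion of 0 proves (A).

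Some letter $a$ has $\rho(a,b)>\rho(a,0)$ for some $b$. By (11), the ratio of $\sum_m\mathbf P(a^h,b^m)$ to $Z(a^h)$ grows exponentially in $h$. By lemma 1, $O(h)$ terms carry half of this sum. So (1) is infinite. $\Box$

Among tables with positive deletion probabilities, the two cases cover every table with a binary output alphabet and every table without ties. In particular, consider tables of Levenshtein type over two or more letters, which have one probability each for copying, substituting, inserting and deleting. Such a table is hard whenever deletion is possible and copying is more probable than a substitution. Transposing $\chi$ gives the corresponding statements for recovering the first string from the second.

### 7.2 Pair Hidden Markov Models

The affine-gap pair HMM [5] has a match state, a deletion state and an insertion state. Every state can enter the match state, emitting a pair $(a,b)$ with probability $e(a,b)$. Each gap state is entered from itself or from the match state and emits one letter.

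**Corollary 2** *Fix such a model with positive rational transition and emission probabilities and uniformly distributed inserted letters. Suppose that the unique maximizer of $e(a,\cdot)$ for some letter $a$ fails to maximize $e(a',\cdot)$ for another letter $a'$. Then both lower bounds of theorem 1 hold. This includes every such model over two or more letters with $e(a,a)>e(a,b)$ for all $b\ne a$.*

**proof:** Name $a$ and its maximizer 0. Condition (C) holds with $J=2$. There are closed walks with length pairs $(1,1)$ and $(2,1)$, which gives (A).

Normalize as in section 4.1, a step that does not use (F). For $b\ne0$,
$$A_b\mathbf 1=\mathbf 1-\left(1-\frac{e(0,b)}{e(0,0)}\right)(1-D)^{-1}\chi_{0,0}\mathbf 1.$$
Every entry is less than one, since every state can enter the match state. So $\|A_b\|<1$, and (3) gives (F).

As in section 4.1, the growth rate of $\sum_m\mathbf P(a'^{\,h},b^m)$ is the number $\rho'$ for which
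$$(\chi_{a',\epsilon}+\chi_{a',b})/\rho'+I$$
has spectral radius one. This matrix is irreducible, so $\rho'$ increases strictly with $e(a',b)$. Some $b$ therefore has a larger rate than 0, and (1) is infinite as in corollary 1. $\Box$

### 7.3 The Role of the Conditions

Neither (A) nor (C) can be dropped from theorem 1, unless P = NP. A positive substitution table that favors copying and has no insertions or deletions violates only (A). It is decoded exactly by copying the input. A table whose only positive entries are $\chi_{0,\epsilon}$, $\chi_{0,0}$ and $\chi_{1,1}$ violates only (C). It is decoded exactly by copying the ones and treating each run of zeros separately. In both examples (1) is infinite.

We do not know how far (F) can be weakened. The theorem does not classify edit tables in which every letter has several favorites and no favorite is common to all. Nor does it classify transducers for which no input letter strictly favors a constant output.

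## References

[1] B. Brejová, D. G. Brown, and T. Vinař, *The most probable annotation problem in HMMs and its application to bioinformatics*, J. Comput. System Sci., 73 (2007), pp. 1060–1077.

[2] F. Casacuberta and C. de la Higuera, *Computational complexity of problems on probabilistic grammars and transducers*, in Proc. ICGI, 2000, pp. 15–24.

[3] B. Codenotti, I. Gerace, and S. Vigna, *Hardness results and spectral techniques for combinatorial problems on circulant graphs*, Linear Algebra Appl., 285 (1998), pp. 123–142.

[4] C. de la Higuera and J. Oncina, *Finding the most probable string and the consensus string: an algorithmic study*, in Proc. IWPT, 2011, pp. 26–36.

[5] R. Durbin, S. Eddy, A. Krogh, and G. Mitchison, *Biological Sequence Analysis*, Cambridge University Press, 1998.

[6] G. Giacomin, *Random Polymer Models*, Imperial College Press, 2007.

[7] R. Impagliazzo and R. Paturi, *On the complexity of k-SAT*, J. Comput. System Sci., 62 (2001), pp. 367–375.

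[8] R. M. Karp and R. J. Lipton, *Some connections between nonuniform and uniform complexity classes*, in Proc. STOC, 1980, pp. 302–309.

[9] B. Kimelfeld and C. Ré, *Transducing Markov sequences*, J. ACM, 61 (2014).

[10] R. B. Lyngsø and C. N. S. Pedersen, *The consensus string problem and the complexity of comparing hidden Markov models*, J. Comput. System Sci., 65 (2002), pp. 545–569.

[11] S. V. Nagaev, *Some limit theorems for stationary Markov chains*, Theory Probab. Appl., 2 (1957), pp. 378–406.

[12] M. Nánási, T. Vinař, and B. Brejová, *Sequence annotation with HMMs: new problems and their complexity*, arXiv:1210.2587, 2012.

[13] E. S. Ristad and P. N. Yianilos, *Finite growth models*, Research Report CS-TR-533-96, Princeton University, 1996, revised 1997.

[14] E. S. Ristad and P. N. Yianilos, *Learning string edit distance*, IEEE Trans. Pattern Anal. Mach. Intell., 20 (1998), pp. 522–532.
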